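# SAME COVARIANCE, DIFFERENT WORKLOAD: WHAT REVIEWS SAVE AN AREA CHAIR UNDER ARBITRARY ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yin & Xin (2026) computed the least cost $W(\varepsilon)$ at which an Area Chair (AC) can estimate paper quality with mean-squared error $\varepsilon$. Their formula requires Gaussian attributes, Gaussian report errors, and a nonsingular optimal design. We remove all three requirements and allow fully adaptive assessment. For every joint law of attributes and reports, the work saved by the reports increases to a limit as $\varepsilon\downarrow0$. For nonsingular designs, the limit is a directional Fisher information, with no regularity assumption. For any design, if that information is finite, the limit is the information minus the value of a sequential estimation problem. For smooth laws and nonsingular designs we also find the exact next term. It has order $\varepsilon^2$ for an adaptive AC and order $\varepsilon$ for fixed allocations. As a consequence, the human input needed to repair an AI-assisted panel can be arbitrarily close to one while all error covariances stay fixed.

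## 1 INTRODUCTION

An AC who cannot decide from the reviews must examine the paper. Yin & Xin (2026) measure this effort by the least cost of estimating the quality $q=\theta^\top x$ to a prescribed mean-squared error. Suppose the attributes $x$ and the report errors are Gaussian, with prior covariance $\Lambda$ and panel-mean error covariance $\Omega$. Suppose also that the cheapest way to learn $q$ without reports has a nonsingular information matrix. Their Theorem 3.3 states that, for small $\varepsilon$,

$$W(\varepsilon)=\frac{W_0}{\varepsilon}-W_0\,w^{*\top}(\Lambda^{-1}+\Omega^{-1})w^*,\tag{1}$$

where $W_0$ and $w^*$ do not depend on the reports. Assistance that lowers panel precision along $w^*$ therefore creates work, even if every report improves.

These hypotheses exclude common situations. Scores are discrete, reviewers occasionally make large mistakes, and expertise varies between panels. The design is singular as soon as attributes are checked separately and one has zero rubric weight. Normality is also central to the proof of (1). It makes the posterior covariance independent of the data, which reduces the AC's problem to a finite-dimensional convex program. For other laws, the AC faces a control problem over posterior distributions. We ask:

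*How much work do reviews save when neither their distribution nor the design is restricted?*

Theorem 3.2 identifies the limiting saving. Theorem 3.4 gives the sharp remainder for smooth laws and shows exactly when it vanishes, with (1) as a special case. Corollary 3.6 characterizes the assessment menus on which fixed allocations are asymptotically as good as adaptive ones.

The general formula changes the practical conclusions. In the two-attribute example of Yin and Xin, give the human errors a Laplace law with the same variance. The limiting excess workload caused by AI drafts rises from $39/11$ to $325/11$. The human input needed for a guarantee over assessment problems rises from $1/10$ to at least $13/31$.

### 1.1 RELATED WORK

**AI-assisted review.** The workload model and the Gaussian repair threshold are due to Yin & Xin (2026), who name normality as a limitation. Gans (2026) studies how a shared AI report affects what reviewers investigate. Tan et al. (2026) study which aspects of an AI assessment a human should inspect.

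**Optimal design.** The linear program for $W_0$ is Elfving's (1952). With a Gaussian prior, the AC solves a Bayesian $c$-optimal design problem (Chaloner, 1984). Sagnol & Pronzato (2023) compute its solution for every budget, so the Gaussian case with a singular design is already understood. Liang et al. (2022) treat dynamic acquisition, also with a Gaussian prior.

**Sequential estimation.** Small-cost Bayesian estimation of one parameter was studied by Bickel & Yahav (1968), and to second order by Alvo (1977) and Woodroofe (1981). Woodroofe & Hardwick (1990) use three-stage allocation for two treatments. Keener (1984) obtains second-order results for sequential design on a finite parameter space. Ekström et al. (2019) analyze optimal stopping for one Gaussian source under a general prior.

**Information inequalities.** We use Huber's (1981) variational definition of Fisher information, the van Trees inequality (Gill & Levit, 1995), the sequential information identity of Wolfowitz (1947), and Stam's (1959) inequality. Our estimator comes from the risk identities of Brown (1971) and Stein (1981). For one attribute and fixed effort, Theorem 3.2(a) amounts to the known high signal-to-noise expansion of the minimum mean-squared error (Wu & Verdú, 2011). To our knowledge, the result for general adaptive menus, the singular-design formula, and the sharp adaptive remainder are new.

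## 2 MODEL FORMULATION

The attributes $x\in\mathbb R^d$ and the reports $Y$ have an arbitrary joint law, known to the AC. The reports take values in a standard Borel space. There are $L$ assessment tasks, with directions $a_\ell\in\mathbb R^d$ and costs $c_\ell>0$. Quality is $q=\theta^\top x$, where $\theta\ne0$ lies in the span of the $a_\ell$. Write $J(t)=\sum_\ell t_\ell a_\ell a_\ell^\top$.

### 2.1 Information in the reports

Let $X$ be a random vector and $O$ an observation. A *test function* is a bounded measurable $\phi(X,O)$ that is $C^1$ in $X$ with bounded gradient. The Fisher information along $w$ is

$$\mathcal I_w(X\mid O):=\sup_\phi\,\mathbb E[2\partial_w\phi-\phi^2]\in[0,\infty].\tag{2}$$

It is finite exactly when some square-integrable $S=S(X,O)$, the *score*, satisfies

$$\mathbb E[S\phi]=\mathbb E[\partial_w\phi]\quad\text{for all test functions }\phi.\tag{3}$$

In that case $\mathcal I_w=\mathbb ES^2$. For a positive, locally Lipschitz conditional density $p$, the score is $-\partial_w\log p$ whenever this is square-integrable.

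**Additive reports.** Suppose $Y_j=x+n_j$ for $j=1,\dots,K$, with $n=(n_1,\dots,n_K)$ independent of $x$. Suppose $x$ and $n$ have finite information in every direction. Define the matrix $\mathcal I_{\rm panel}$ by $w^\top\mathcal I_{\rm panel}w=\mathcal I_{(w,\dots,w)}(n)$. Appendix A.1 verifies the usual decomposition

$$\mathcal I_w(x\mid Y)=\mathcal I_w(x)+w^\top\mathcal I_{\rm panel}\,w.\tag{4}$$

In the Gaussian model of Yin and Xin, the two terms are $w^\top\Lambda^{-1}w$ and $w^\top\Omega^{-1}w$.

### 2.2 Policies and workload

A *policy* $\pi$ starts from $\mathcal H_0$, which consists of $Y$ and an independent random seed. At step $n$ it uses its history $\mathcal H_{n-1}$ either to stop or to choose a task $\ell_n$ and an effort $s_n>0$. It then observes

$$Z_n=a_{\ell_n}^\top x+\xi_n/\sqrt{s_n},$$

where $\xi_n$ is a fresh standard normal variable. It stops after $N<\infty$ steps almost surely, with final history $\mathcal H$ and total effort $\tau_\ell$ on task $\ell$. We require $\operatorname{cost}(\pi):=\mathbb E[c^\top\tau]<\infty$.

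The workload $W(\varepsilon)$ is the infimum of the cost over policies that admit an estimate $\hat q(\mathcal H)$ with risk $\mathbb E(\hat q-q)^2\le\varepsilon$. Restricting to *fixed* policies, whose tasks and efforts are deterministic, defines $W^{\rm fix}(\varepsilon)$. The two agree in the Gaussian model (Yin & Xin, 2026, Proposition 2.2).

**Proposition 2.1.** *Suppose $\mathcal I_w(x\mid Y)<\infty$, with score $S$. Under every policy, the score of $x$ given $\mathcal H$ is*

$$S_\pi:=S-\sum_{n\le N}(a_{\ell_n}^\top w)\sqrt{s_n}\,\xi_n,\tag{5}$$

*and $\mathcal I_w(x\mid\mathcal H)=\mathcal I_w(x\mid Y)+\mathbb E[w^\top J(\tau)w]$.*

## 3 FISHER INFORMATION GOVERNS WHAT REPORTS SAVE

**The design without reports.** Define

$$\sqrt{W_0}:=\min\Big\{\sum_\ell\sqrt{c_\ell}\,|\alpha_\ell|:\ \sum_\ell\alpha_\ell a_\ell=\theta\Big\},\tag{6}$$

$$F:=\{w:\ \theta^\top w=1,\ \ W_0(a_\ell^\top w)^2\le c_\ell\text{ for all }\ell\}.$$

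Linear programming duality shows that $F$ is nonempty. For a given $w\in F$, put $\sigma_\ell:=c_\ell-W_0(a_\ell^\top w)^2\ge0$.

Let $\mathcal A$ be the set of tasks used by some minimizer in (6), and let $\mathcal U$ be the span of their directions. Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and put $u=\Pi x$. All points of $F$ have the same projection $w^*$. We call task $\ell$ *auxiliary* if $a_\ell\notin\mathcal U$.

The nonsingularity hypothesis behind (1) is equivalent to $\mathcal U=\mathbb R^d$. Under it, $W_0$ and $w^*$ are the quantities in (1). Appendix B.1 proves these facts.

**Proposition 3.1.** *Let $w\in F$ and $\mathcal I_w(x\mid Y)<\infty$. Every policy and estimate with finite risk $R$ satisfy $R>0$ and*

$$\operatorname{cost}(\pi)=\frac{W_0}{R}-W_0\mathcal I_w(x\mid Y)+\mathbb E[\sigma^\top\tau]+W_0\min_{\lambda\in\mathbb R}\mathbb E\big(S_\pi-\lambda(q-\hat q)\big)^2.\tag{7}$$

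*The minimum is attained at $\lambda=1/R$.*

The last two terms in (7) are nonnegative, and the question is how small they can be made. A demanding target leads the AC to learn $u$ almost exactly. We therefore consider *informed* policies, which see $u$ from the start and use only auxiliary tasks. With $S_\pi$ still defined by (5), set

$$\mathcal L(\pi):=W_0\,\mathbb E\operatorname{Var}(S_\pi\mid u,\mathcal H)+\mathbb E[\sigma^\top\tau].$$

Minimizing $\mathcal L$ is a sequential estimation problem for the score. It does not involve $\varepsilon$.

**Theorem 3.2.** *For every joint law of $(x,Y)$, the savings $W_0/\varepsilon-W(\varepsilon)$ and $W_0/\varepsilon-W^{\rm fix}(\varepsilon)$ are nondecreasing as $\varepsilon\downarrow0$. Their limits $C,C^{\rm fix}\in[0,\infty]$ satisfy the following.*

*(a) If there is no auxiliary task, in particular if $\mathcal U=\mathbb R^d$, then*

$$C=C^{\rm fix}=W_0\,\mathcal I_{w^*}(u\mid Y).$$

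*(b) For any menu and any $w\in F$ with $\mathcal I_w(x\mid Y)<\infty$,*

$$C=W_0\,\mathcal I_w(x\mid Y)-\inf_{\pi\ \rm informed}\mathcal L(\pi).$$

Thus, when $C$ is finite, $W(\varepsilon)\ge W_0/\varepsilon-C$ at every target, and the difference tends to zero. For additive human-only and assisted panels with $\mathcal U=\mathbb R^d$, Equation (4) gives

$$\lim_{\varepsilon\downarrow0}\big(W_A(\varepsilon)-W_H(\varepsilon)\big)=W_0\,w^{*\top}(\mathcal I_H-\mathcal I_A)w^*.\tag{8}$$

The prior cancels from this comparison, whatever its shape.

For an example of part (b), take coordinate tasks, $\theta=(1,0)^\top$, and no reports. Let $x_1$ be $x_2$ plus independent standard normal noise. With $w=\theta$, the score is $x_1-x_2$ and

$$\mathcal L=c_1\mathbb E\operatorname{Var}(x_2\mid x_1,\mathcal H)+c_2\mathbb E\tau_2.$$

Given $x_1$, this is the discrete-step form of the stopping problem of Ekström et al. (2019).

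**The next term.** For smooth laws we can determine the rate of convergence and its constant.

**Assumption 3.3** (Smooth posterior)**.** We have $\mathcal U=\mathbb R^d$. Given $Y=y$, the vector $x$ has density $e^{-f(\cdot,y)}$, where $f(\cdot,y)$ is $C^3$ with second and third derivatives bounded uniformly in $(x,y)$.

This covers, for example, a Gaussian prior and Gaussian shared error combined with Student or logistic individual errors. The score $S=\partial_{w^*}f$ is square-integrable under the assumption. Let

$$\mathcal T:=\{t\ge0:\ J(t)\succ0,\ J(t)w^*=\theta,\ \sigma^\top t=0\}$$

be the set of nonsingular optimal designs without reports. With derivatives taken in $x$, define

$$\Gamma_1:=\inf_{t\in\mathcal T}\operatorname{tr}\big[J(t)^{-1}\operatorname{Cov}(\nabla S)\big],\qquad\Gamma_2:=\frac12\,\mathbb E\inf_{t\in\mathcal T}\operatorname{tr}\big[(J(t)^{-1}\nabla^2S)^2\big].$$

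**Theorem 3.4.** *Under Assumption 3.3, as $\varepsilon\downarrow0$,*

$$W(\varepsilon)=\frac{W_0}{\varepsilon}-W_0\mathcal I_{w^*}(x\mid Y)+W_0\Gamma_2\,\varepsilon^2+o(\varepsilon^2),$$

$$W^{\rm fix}(\varepsilon)=\frac{W_0}{\varepsilon}-W_0\mathcal I_{w^*}(x\mid Y)+W_0\Gamma_1\,\varepsilon+o(\varepsilon).$$

*If $S(\cdot,Y)$ is almost surely affine, then $W(\varepsilon)=W_0/\varepsilon-W_0\mathcal I_{w^*}(x\mid Y)$ for all small $\varepsilon$. Otherwise this equality fails for every $\varepsilon>0$.*

Gaussian scores are affine, so the theorem contains (1). Three rounds of assessment suffice to approach $\Gamma_2$, and no number of rounds improves on it.

**Varying expertise.** The saving has a closed form on every menu when posteriors are Gaussian with a precision that depends on the panel.

**Proposition 3.5.** *If $x$ given $Y$ is Gaussian with precision $P(Y)\succ0$, then*

$$C=W_0\,\mathbb E\min_{w\in F}w^\top P(Y)w.$$

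**Corollary 3.6.** *Fix the rubric, menu and costs. If there is no auxiliary task, then $C=C^{\rm fix}$ for every law. Otherwise, for every $M>0$, some law has $C^{\rm fix}\le1/M$ and $M\le C<\infty$.*

**A two-attribute instance.** Yin and Xin take $K=3$, $\theta=(1,1)^\top$, and coordinate tasks with $c=(1,25)^\top$. Then $\sqrt{W_0}\,w^*=(1,5)^\top$. Their Gaussian drafts have panel information $\operatorname{diag}(2,9/11)$, and their human errors have independent coordinates of variance $3$.

Gaussian human errors give $\mathcal I_H=I$, so the gap in (8) is $-1+25\cdot2/11=39/11$. A Laplace variable of variance $3$ has Fisher information $2/3$. Laplace human errors therefore give $\mathcal I_H=2I$ and a gap of $325/11$. With $c=(1,1)^\top$, the two gaps are $-9/11$ and $13/11$. Covariances thus do not determine even the sign of the effect.

## 4 A LITTLE REVIEWER INPUT MAY NOT BE ENOUGH

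Let $x$, the stacked draft errors $n^D$, and the stacked human errors $n^H$ be independent, with finite information in every direction. The errors are centered and square-integrable, and human errors are i.i.d. across reviewers. At input level $e\in[0,1]$, assisted reports have errors $(1-e)n^D+en^H$.

Write $\mathcal I_D$, $\mathcal I_H$ and $\mathcal I_A(e)$ for the panel information matrices, and $\Omega_D,\Omega_H$ for the covariances of the mean errors. Put

$$r=\lambda_{\max}(\Omega_H^{-1}\Omega_D),\qquad r_F=\lambda_{\max}(\mathcal I_H\mathcal I_D^{-1}),$$

$$e_H=\frac{(r-1)_+}{r+1},\qquad e_F=\frac{(r_F-1)_+}{r_F+1}.$$

The level $e_H$ is the Gaussian repair threshold of Yin & Xin (2026, Theorem 4.1). We say that $e$ *repairs the panel in the limit* if the gap in (8) is nonpositive for every rubric, menu and cost vector with $\mathcal U=\mathbb R^d$.

**Theorem 4.1.** *The level $e$ repairs the panel in the limit if and only if $\mathcal I_A(e)\succeq\mathcal I_H$. Moreover:*

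*(a) The condition $e\ge e_F$ is necessary.*

*(b) If human errors are Gaussian, the condition $e\ge e_H$ is sufficient.*

*(c) Given Gaussian drafts, a human error covariance $\Sigma\succ0$, and $e_0<1$, there is a human error law with covariance $\Sigma$ for which no $e\le e_0$ repairs the panel in the limit.*

In the limit, the Gaussian guarantee survives non-Gaussian AI errors but can fail under non-Gaussian human errors. The Laplace instance has $r_F=22/9$ and $e_F=13/31$. At $e=e_H=1/10$ with $c=(1,25)^\top$, inequality (13) below shows that its limiting excess workload is at least $52-1/0.41-25/0.995>24$.

## 5 CONCLUSION

At demanding targets, reports save work according to their Fisher information. When auxiliary tasks exist, a sequential estimation problem supplies a correction, and the gain from adaptivity can be arbitrarily large. Our analysis keeps the AC's own measurements Gaussian and assumes that the AC knows the joint law. We have not determined the sharp remainder for singular designs.

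## A PROOFS FOR SECTION 2

### A.1 Scores

**Existence.** Test functions are dense in $L^2(\sigma(X,O))$. If (2) is finite, rescaling $\phi$ gives $|\mathbb E\partial_w\phi|\le\mathcal I_w^{1/2}\|\phi\|_2$, and the Riesz theorem provides $S$. Conversely, (3) turns (2) into $\sup_\phi\mathbb E[2S\phi-\phi^2]=\mathbb ES^2$.

If any square-integrable $S'$ satisfies (3), the score is $\mathbb E[S'\mid X,O]$. Scores are centered and linear in $w$. The formula $S=-\partial_w\log p$ follows by integration by parts with a cutoff.

**Linear functions.** Let $h_j(z)=j\tanh(z/j)$, and suppose $v^\top X-g(O)$ is square-integrable. Apply (3) to $h_j(v^\top X-g(O))$ and let $j\to\infty$. Dominated convergence gives

$$\mathbb E\big[S\,(v^\top X-g(O))\big]=v^\top w.\tag{9}$$

**Equation (4).** Let $S^x$ be the score of $x$ along $w$, and $S^n$ the score of $n$ along $(w,\dots,w)$. Take compactly supported $C^1$ functions $\chi$ and $g$. Apply (3) once in $x$ and once in $n$, and subtract. The terms containing derivatives of $g$ cancel, leaving

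$$\mathbb E[(S^x-S^n)\chi(x)g(Y)]=\mathbb E[\partial_w\chi(x)\,g(Y)].$$

Both sides integrate $g$ against finite signed measures, so the identity holds for all bounded measurable $g$. Hence, for almost every $y$,

$$\mathbb E[(S^x-S^n)\chi(x)\mid Y=y]=\mathbb E[\partial_w\chi(x)\mid Y=y]$$

for all $\chi$ in a countable $C^1$-dense family. Approximation and a cutoff extend this to $\chi=\phi(\cdot,y)$ for any test function $\phi$. Thus $S^x-S^n$ is the score of $x$ given $Y$. Its two terms are independent and centered, which proves (4).

### A.2 Proof of Proposition 2.1

Put $s_n=0$ and freeze the history after stopping. Let $S_n$ be (5) with the sum truncated at $n$. This is a martingale for the filtration $\sigma(x,\mathcal H_n)$. Orthogonality of its increments and finiteness of the cost show that $S_n\to S_\pi$ in $L^2$, with

$$\mathbb ES_\pi^2=\mathbb ES^2+\mathbb E[w^\top J(\tau)w].$$

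We show by induction that $S_n$ is the score given $\mathcal H_n$. For $n=0$, average the test function over the seed.

For the inductive step, let $\phi(x,\mathcal H_n)$ be a test function. Let $\bar\phi(x,\mathcal H_{n-1})$ be its integral against the Gaussian density of $Z_n$, with $\bar\phi=\phi$ if the policy has stopped. Differentiating under the integral gives

$$\partial_w\bar\phi=\mathbb E\big[\partial_w\phi+(a_{\ell_n}^\top w)\sqrt{s_n}\,\xi_n\phi\ \big|\ x,\mathcal H_{n-1}\big].$$

The product $\bar\phi\,\mathbf 1\{s_n\le k\}$ is a test function. Apply the inductive hypothesis to it and let $k\to\infty$. This yields $\mathbb E[S_n\phi]=\mathbb E[\partial_w\phi]$.

Finally, for a test function $\phi(x,\mathcal H)$, apply this identity to $\phi\,\mathbf 1\{N\le n\}$ and let $n\to\infty$. □

## B PROOFS FOR SECTION 3

### B.1 Preliminaries

**The design.** If $\alpha$ solves (6) and $w\in F$, then

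$$1=\sum_\ell\alpha_\ell a_\ell^\top w\le\sum_\ell|\alpha_\ell|\sqrt{c_\ell/W_0}=1.$$

Hence $a_\ell^\top w=\operatorname{sgn}(\alpha_\ell)\sqrt{c_\ell/W_0}$ whenever $\alpha_\ell\ne0$. All minimizers therefore have compatible signs, and averaging gives a minimizer $\alpha$ with support $\mathcal A$.

Put $\tilde t_\ell=|\alpha_\ell|\sqrt{W_0/c_\ell}$ and $\tilde J=J(\tilde t)$. For every $w\in F$,

$$c^\top\tilde t=W_0,\qquad\sigma^\top\tilde t=0,\qquad\tilde Jw=\theta.$$

The range of $\tilde J$ is $\mathcal U$. Writing $\tilde J^+$ for its pseudoinverse, we get $\Pi w=\tilde J^+\theta=:w^*$. Also $\theta^\top w^*=1$ and $q=\theta^\top u$.

**The nonsingular case.** For a spanning menu, Yin and Xin minimize $c^\top t$ over $t\ge0$ with $J(t)\succ0$ and $\theta^\top J(t)^{-1}\theta\le1$. They assume that the infimum is attained. For such $t$ and $w\in F$, Cauchy–Schwarz gives

$$1=(\theta^\top w)^2\le w^\top J(t)w=(c^\top t-\sigma^\top t)/W_0.$$

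So $c^\top t\ge W_0$, with equality exactly when $J(t)w=\theta$ and $\sigma^\top t=0$. Since $\theta=\tilde Jw$ and $w^\top\tilde Jw=1$, we have $\theta\theta^\top\preceq\tilde J$. Thus $\tilde t+\delta\mathbf 1$ is feasible for every $\delta>0$, and the infimum equals $W_0$.

If $t$ attains it, then $(t_\ell a_\ell^\top w)_\ell$ solves (6) and has the same support as $t$. This forces $\mathcal U=\mathbb R^d$. Conversely, if $\mathcal U=\mathbb R^d$, then $\tilde t$ attains the infimum and the set of minimizers is $\mathcal T$.

**Blocks.** A *block of size $T$* measures each $\ell\in\mathcal A$ once, with effort $T\tilde t_\ell$ and result $Z_\ell$. It costs $W_0T$ and yields

$$\hat u:=\tilde J^+\sum_{\ell\in\mathcal A}\tilde t_\ell a_\ell Z_\ell=u+T^{-1/2}\zeta,\qquad\zeta\sim\mathcal N(0,\tilde J^+).$$

The noise $\zeta$ is independent of $x$ and of the past. It satisfies $\operatorname{Var}(\theta^\top\zeta)=1$ and $\operatorname{Cov}(\zeta,\theta^\top\zeta)=w^*$. In particular, $W(\varepsilon)\le W^{\rm fix}(\varepsilon)\le W_0/\varepsilon$.

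**Projection.** Suppose $\Pi w=w^*$ and $\mathcal I_w(x\mid Y)<\infty$. For a test function of $(u,\mathcal H)$, we have $\partial_w[\phi(\Pi x,\mathcal H)]=\partial_{w^*}\phi$. The score of $u$ given $\mathcal H$ is therefore $\mathbb E[S_\pi\mid u,\mathcal H]$. Proposition 2.1 gives

$$\mathcal I_{w^*}(u\mid\mathcal H)=\mathcal I_w(x\mid Y)+\mathbb E[w^\top J(\tau)w]-\mathbb E\operatorname{Var}(S_\pi\mid u,\mathcal H).\tag{10}$$

### B.2 Proof of Proposition 3.1

By (9), $\mathbb E[S_\pi(q-\hat q)]=1$. Hence $R>0$, and the minimum in (7) equals $\mathbb ES_\pi^2-1/R$, attained at $\lambda=1/R$. Substitute Proposition 2.1 and use $c^\top\tau=\sigma^\top\tau+W_0w^\top J(\tau)w$. □

### B.3 Proof of Theorem 3.2

**Monotonicity.** Let $\varepsilon'<\varepsilon$, and suppose $\hat q$ has risk at most $\varepsilon$. Append a block of size $T=1/\varepsilon'-1/\varepsilon$. The estimate $\varepsilon'(\hat q/\varepsilon+T\theta^\top\hat u)$ has risk at most $\varepsilon'^2(1/\varepsilon+T)=\varepsilon'$. Hence $W(\varepsilon')\le W(\varepsilon)+W_0T$. The same argument applies to fixed policies.

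**Lemma B.1.** *For every law and menu,*

$$C=\sup_\pi\big\{W_0\mathcal I_{w^*}(u\mid\mathcal H)-\operatorname{cost}(\pi)\big\}.$$

*The supremum over fixed policies is $C^{\rm fix}$.*

*Proof.* If a policy attains risk at most $\varepsilon$, then (9) and Cauchy–Schwarz give $\mathcal I_{w^*}(u\mid\mathcal H)\ge1/\varepsilon$. So $C$ is at most the supremum.

For the converse, fix a policy and a test function $\phi(u,\mathcal H)$. Append a block of size $T$ and use the estimate

$$\hat q=\theta^\top\hat u-\phi(\hat u,\mathcal H)/T.$$

Gaussian integration by parts gives $\mathbb E[\theta^\top\zeta\,\phi(\hat u,\mathcal H)]=T^{-1/2}\mathbb E[\partial_{w^*}\phi(\hat u,\mathcal H)]$. The risk is therefore

$$R_T=\frac1T-\frac{\kappa_T}{T^2},\qquad\kappa_T:=\mathbb E\big[(2\partial_{w^*}\phi-\phi^2)(\hat u,\mathcal H)\big].$$

By bounded convergence, $\kappa_T\to\kappa:=\mathbb E[(2\partial_{w^*}\phi-\phi^2)(u,\mathcal H)]$. Thus

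$$C\ge W_0/R_T-W_0T-\operatorname{cost}(\pi)\longrightarrow W_0\kappa-\operatorname{cost}(\pi).$$

Take the supremum over $\phi$ and $\pi$. Appending a block keeps a fixed policy fixed, so the second claim follows too. □

**Part (a).** The policy that stops at once gives $C\ge C^{\rm fix}\ge W_0\mathcal I_{w^*}(u\mid Y)$. This settles the case of infinite information.

Otherwise, note that without auxiliary tasks every measurement depends on $x$ only through $u$. Also $W_0(a_\ell^\top w^*)^2\le c_\ell$ for all $\ell$. Proposition 2.1, applied with state $u$, gives

$$W_0\mathcal I_{w^*}(u\mid\mathcal H)\le W_0\mathcal I_{w^*}(u\mid Y)+\operatorname{cost}(\pi).$$

Lemma B.1 completes the proof.

**Part (b).** Define $\mathcal L$ for the ordinary policies of Section 2.2 by the same formula. Lemma B.1 and (10) give

$$C=W_0\mathcal I_w(x\mid Y)-\inf_{\pi\ \rm ordinary}\mathcal L(\pi).$$

The next lemma finishes the proof.

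**Lemma B.2.** *Ordinary and informed policies have the same infimum of $\mathcal L$.*

*Proof.* An informed policy can imitate an ordinary one by simulating each non-auxiliary measurement from $u$ and its seed. Its information then includes the ordinary history. The terms omitted from (5) are functions of that information, and $\sigma^\top\tau$ does not increase. So the informed infimum is no larger.

For the reverse inequality we use an approximation principle. Suppose policies $\pi_j$, with histories $\mathcal H^j$ and efforts $\tau^j$, can each be coupled with $\pi$ so that:

1. $\|S_{\pi_j}-B_j-S_\pi\|_2\to0$ for some functions $B_j$ of $(u,\mathcal H^j)$;
2. some function $\hat{\mathcal H}_j$ of $(u,\mathcal H^j)$ equals $\mathcal H$ with probability tending to one;
3. $\limsup_j\mathbb E[\sigma^\top\tau^j]\le\mathbb E[\sigma^\top\tau]$.

Then $\limsup_j\mathcal L(\pi_j)\le\mathcal L(\pi)$. Indeed, for bounded measurable $\psi$, predict $S_{\pi_j}$ by $B_j+\psi(u,\hat{\mathcal H}_j)$. The mean-squared error tends to $\mathbb E(S_\pi-\psi(u,\mathcal H))^2$, and we take the infimum over $\psi$.

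We apply this principle three times, starting from an informed policy.

*Step 1: bounded policies.* Stop before step $j+1$, or before the first effort exceeding $j$. The run is unchanged with probability tending to one. The omitted part of (5) tends to zero in $L^2$, because the expected omitted effort does. We may therefore assume at most $k$ steps, each with effort at most $k$.

*Step 2: finitely many actions.* Round each requested effort $s$ up to the next multiple $s'$ of $1/j$. Add independent $\mathcal N(0,1/s-1/s')$ noise, drawn from the seed, to the result and pass it to the original policy. This simulates the original run exactly.

Given the past, the actual and simulated standardized noises satisfy $\mathbb E(\sqrt{s'}\xi'-\sqrt s\,\xi)^2=s'-s\le1/j$. Total effort rises by at most $k/j$. Conditions 1–3 hold, so we may assume that all actions, including stopping, lie in a finite set.

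*Step 3: replacing $u$ by an estimate.* Partition $\mathcal U$ into nested dyadic cubes. Shift the grid so that $u$ almost surely avoids all boundaries; only countably many shifts per coordinate are excluded. Let $[u]_j$ be the cube of side $2^{-j}$ containing $u$.

The $n$th action $A_n$ is a finite-valued function of $(u,\mathcal H_{n-1})$. By martingale convergence, there are functions $A_{n,j}$ such that

$$\mathbb P\big(A_{n,j}([u]_j,\mathcal H_{n-1})\ne A_n\big)\to0\qquad(n\le k).$$

Choose a block so large that $\mathbb P([\hat u]_j\ne[u]_j)\le1/j$. The ordinary policy $\pi_j$ runs this block first. It then follows the rules $A_{n,j}([\hat u]_j,\cdot)$ for at most $k$ steps, applied to its history with the block left out.

Couple these later steps with $\pi$ through the same seed and noises. By induction on $n$, the two runs agree outside an event of vanishing probability. The block contributes nothing to $\sigma^\top\tau$. Its contribution to (5) is a function of $(u,\mathcal H^j)$, which we take as $B_j$. The other efforts are bounded, and the other summands in (5) are dominated by a constant times $\sum_{n\le k}|\xi_n|$. Conditions 1–3 follow. □

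### B.4 Proof of Theorem 3.4

Write $w=w^*$ and suppress the argument $Y$. Let $\chi$ be a smooth compactly supported cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Integration by parts gives

$$\mathbb E[\chi^2S^2\mid Y]=\mathbb E[\chi^2\partial_wS+2\chi S\,\partial_w\chi\mid Y].$$

Since $\partial_wS$ is bounded, Cauchy–Schwarz bounds the left side uniformly. Letting $\chi\uparrow1$ shows that $\mathcal I:=\mathbb ES^2$ is finite.

Put $\Delta(\varepsilon)=W(\varepsilon)-W_0/\varepsilon+W_0\mathcal I$, and define $\Delta^{\rm fix}$ likewise. By Theorem 3.2, both are nonnegative and nondecreasing in $\varepsilon$. Also put

$$A=\nabla^2S(x),\qquad\psi_t(A)=\tfrac12\operatorname{tr}[(J(t)^{-1}A)^2].$$

For $z\sim\mathcal N(0,J(t)^{-1})$ and a fixed symmetric $A$, the variable $\frac12z^\top Az$ has variance $\psi_t(A)$ and is uncorrelated with $z$. Finally, substituting $\xi_n=\sqrt{s_n}(Z_n-a_{\ell_n}^\top x)$ in (5) gives

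$$S_\pi=S(x)+w^\top J(\tau)x+(\text{a function of }\mathcal H).\tag{11}$$

*Step 1: the adaptive upper bound.* The vectors $(a_\ell^\top w)a_\ell$ with $\ell\in\mathcal A$ span $\mathbb R^d$. Hence there is a linear map $\Xi:\mathbb R^d\to\mathbb R^{\mathcal A}$ with $J(\Xi v)w=v$. As $\nabla S$ is bounded, some constant $k$ makes $k\tilde t-\Xi\nabla S\ge0$ everywhere. This adapts the effort correction of Yin and Xin, with local curvature in place of their constant precision.

Fix $\delta>0$. By separability of $\mathcal T$ and dominated convergence, some finite $\mathcal T_0\subset\mathcal T$ satisfies $\mathbb E\min_{t\in\mathcal T_0}\psi_t(A)\le\Gamma_2+\delta$. Use the following three rounds.

1. Run a block of size $\varepsilon^{-1/2}$, obtaining an estimate $\hat x_0$. Choose $t\in\mathcal T_0$ minimizing $\psi_t(\nabla^2S(\hat x_0))$.
2. Use the allocation $t/\varepsilon$. Its least-squares estimate is $\hat x=x+\sqrt\varepsilon\,\zeta$, where $\zeta\sim\mathcal N(0,J(t)^{-1})$ given $x$ and the past.
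3. Use the allocation $k\tilde t-\Xi\nabla S(\hat x)$.

Then $\sigma^\top\tau=0$ and $J(\tau)w=\lambda\theta-\nabla S(\hat x)$, where $\lambda=\varepsilon^{-1}+\varepsilon^{-1/2}+k$. By (11), we can choose $\hat q(\mathcal H)$ so that $S_\pi-\lambda(q-\hat q)$ equals

$$D':=S(x)-S(\hat x)-\nabla S(\hat x)^\top(x-\hat x)-\tfrac\varepsilon2\operatorname{tr}\big[J(t)^{-1}\nabla^2S(\hat x)\big].$$

The Hessian of $S$ is bounded and continuous. Taylor's theorem and dominated convergence give

$$D'/\varepsilon-\tfrac12\big(\zeta^\top A\zeta-\operatorname{tr}[J(t)^{-1}A]\big)\to0\quad\text{in }L^2.$$

Since $\hat x_0\to x$ in probability, it follows that $\mathbb ED'^2\le\varepsilon^2(\Gamma_2+\delta+o(1))$.

Proposition 2.1 gives $\mathbb ES_\pi^2=\lambda+O(1)$. As $q-\hat q=(S_\pi-D')/\lambda$, the risk is $R=\varepsilon(1+o(1))$. Equation (7) yields $\Delta(R)\le W_0\mathbb ED'^2$.

For a small target $\varepsilon_0$, run this policy with $\varepsilon=(1+\delta)\varepsilon_0$. Then $R\ge\varepsilon_0$, so $\Delta(\varepsilon_0)\le\Delta(R)$. Letting $\varepsilon_0\to0$ and then $\delta\to0$ proves $\limsup\Delta(\varepsilon)/\varepsilon^2\le W_0\Gamma_2$.

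*Step 2: the fixed upper bound.* Fix $t\in\mathcal T$, omit the first round, and replace $\nabla S(\hat x)$ by $\mathbb E\nabla S$ in the third. The same argument applies with $\lambda=\varepsilon^{-1}+k$ and

$$D'=S(x)-S(\hat x)-(\mathbb E\nabla S)^\top(x-\hat x).$$

Now $\mathbb ED'^2=\varepsilon\operatorname{tr}[J(t)^{-1}\operatorname{Cov}(\nabla S)]+o(\varepsilon)$. Hence $\limsup\Delta^{\rm fix}(\varepsilon)/\varepsilon\le W_0\Gamma_1$.

*Step 3: posteriors of nearly optimal policies.* Take a sequence $\varepsilon\to0$ attaining $\liminf\Delta(\varepsilon)/\varepsilon^2$. On one probability space, with the same $(x,Y)$, choose policies with risk $R\le\varepsilon$ and cost at most $W(\varepsilon)+\varepsilon^3$. Put $D=S_\pi-(q-\hat q)/R$. Equation (7) gives

$$W_0(1/R-1/\varepsilon)+\mathbb E[\sigma^\top\tau]+W_0\mathbb ED^2\le\Delta(\varepsilon)+\varepsilon^3.$$

All terms on the left are nonnegative, so $\varepsilon/R\to1$ and $\mathbb E[\sigma^\top\tau]\to0$. By (11),

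$$D=S(x)-b^\top x+(\text{a function of }\mathcal H),\qquad b:=\theta/R-J(\tau)w.$$

For the analysis only, append a block of size $\delta/\varepsilon$ and call the enlarged history $\mathcal H^+$. The choices of tasks, efforts and stopping depend only on observed data, so they contribute no factor involving $x$ to the likelihood. The posterior density at $x'$ is thus proportional to

$$\exp\Big(-f(x')-\frac{x'^\top Gx'}{2\varepsilon}+\text{a linear function of }x'\Big),\qquad G:=J(\varepsilon\tau+\delta\tilde t)\succeq\delta\tilde J.$$

For small $\varepsilon$, its negative logarithm $V$ has Hessian at least $(\kappa/\varepsilon)I$, with a deterministic $\kappa>0$. Let $m$ be the mode. Integration by parts gives $\mathbb E[(x-m)^\top\nabla V(x)\mid\mathcal H^+]=d$. Therefore $\mathbb E|x-m|^2\le d\varepsilon/\kappa$.

Pass to a subsequence on which $m\to x$ and $\sigma^\top\tau\to0$ almost surely. Fix such an outcome and write $x'=m+\sqrt\varepsilon z$. The posterior density of $z$ is proportional to

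$$\exp\big(-\tfrac12z^\top Gz+O(\varepsilon|z|^2)\big),$$

with a uniform constant in the error term. Along any subsequence with $G\to G_\infty$, it converges locally uniformly to the $\mathcal N(0,G_\infty^{-1})$ density. As a function of $z$,

$$D=\alpha+\sqrt\varepsilon\,\beta^\top z+\tfrac\varepsilon2z^\top Az+o(\varepsilon),\qquad\beta:=\nabla S(m)-b,$$

locally uniformly. Here $\alpha$ does not depend on $z$, and $A$ is evaluated at the realized $x$.

*Step 4: the adaptive lower bound.* We claim that, almost surely,

$$\liminf\Big(\varepsilon^{-2}\mathbb E[D^2\mid\mathcal H^+]+\delta\varepsilon\,c^\top\tau\Big)\ge(1+\delta)^{-2}\inf_{t\in\mathcal T}\psi_t(A).$$

Suppose the left side is finite, and take a subsequence attaining it. Then $\varepsilon\tau$ is bounded, so we may assume $\varepsilon\tau\to t$. The densities of $z$ are eventually bounded below on the unit ball. Hence $\alpha/\varepsilon$ and $\beta/\sqrt\varepsilon$ are bounded, and we may assume that they converge.

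In particular $b$ is bounded. Since $\varepsilon b\to\theta-J(t)w$, we get $J(t)w=\theta$. Also $\sigma^\top t=0$. Therefore

$$t':=\frac{t+\delta\tilde t}{1+\delta}\in\mathcal T,\qquad G_\infty=(1+\delta)J(t').$$

By Fatou's lemma, the left side of the claim is at least the second moment of $\frac12z^\top Az$ plus an affine function of $z$, under $\mathcal N(0,G_\infty^{-1})$. That moment is at least $(1+\delta)^{-2}\psi_{t'}(A)$, which proves the claim.

Take expectations, use Fatou's lemma again, and note that $\varepsilon\,\mathbb E[c^\top\tau]\le W_0+\varepsilon^4$. This gives

$$\liminf\frac{\Delta(\varepsilon)}{W_0\varepsilon^2}+\delta W_0\ge\frac{\Gamma_2}{(1+\delta)^2}.$$

Now let $\delta\to0$.

*Step 5: the fixed lower bound.* Repeat Step 3 for fixed policies, along a sequence attaining $\liminf\Delta^{\rm fix}(\varepsilon)/\varepsilon$. By Step 2, $\mathbb ED^2=O(\varepsilon)$. Both $\tau$ and $b$ are now deterministic. We may assume that $\varepsilon\tau\to t$, and that either $|b|\to\infty$ or $b\to b_\infty$.

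In the first case $|\beta|\to\infty$, so $\varepsilon^{-1}\mathbb E[D^2\mid\mathcal H^+]\to\infty$ almost surely. This contradicts Fatou's lemma. In the second case, the argument of Step 4 gives $t'\in\mathcal T$ and

$$\liminf\varepsilon^{-1}\mathbb E[D^2\mid\mathcal H^+]\ge(\nabla S(x)-b_\infty)^\top G_\infty^{-1}(\nabla S(x)-b_\infty).$$

The expectation of the right side is at least $\operatorname{tr}[G_\infty^{-1}\operatorname{Cov}(\nabla S)]\ge\Gamma_1/(1+\delta)$. Apply Fatou's lemma and let $\delta\to0$.

*Step 6: exactness.* If $S$ is almost surely affine, then $D'=0$ in Step 1. So $\Delta(R)=0$, and $\Delta$ vanishes on $(0,R]$.

Otherwise $A\ne0$ with positive probability, because the posterior density is positive and $\nabla^2S$ is continuous. The set $\mathcal T$ is bounded, so $\inf_t\psi_t(A)>0$ whenever $A\ne0$. Thus $\Gamma_2>0$, and monotonicity gives $\Delta(\varepsilon)>0$ for every $\varepsilon$. □

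### B.5 Proof of Proposition 3.5

Let $w(Y)$ be measurable with $\Pi w(Y)=w^*$. Condition each expectation in (2) on $Y$, and apply (10) to the conditional law. This gives

$$\mathcal I_{w^*}(u\mid\mathcal H)\le\mathbb E\big[w(Y)^\top(P(Y)+J(\tau))\,w(Y)\big].\tag{12}$$

Take $w=w(Y)$ to minimize $w^\top P(Y)w$ over $F$. Then $W_0w^\top J(\tau)w\le c^\top\tau$, and Lemma B.1 gives the upper bound on $C$.

For the lower bound, write the constraints of $F$ as $\theta^\top w=1$ and $\pm a_\ell^\top w\le\sqrt{c_\ell/W_0}$. They are linear, so Lagrange multipliers exist. After rescaling, they give $\lambda\in\mathbb R$ and $t\ge0$, supported on the tight constraints, with

$$(P+J(t))w=\lambda\theta,\qquad\lambda=w^\top Pw+c^\top t/W_0>0.$$

These conditions are semialgebraic in $(P,w,t,\lambda)$, so $t$ and $\lambda$ can be chosen measurably in $Y$.

Use the allocation $t$ when $\lambda\le k$, and stop at once otherwise. On $\{\lambda\le k\}$, the posterior of $q$ has variance $\theta^\top(P+J(t))^{-1}\theta=1/\lambda$. Let $\hat q$ be its mean. Inserting the test functions $\mathbf 1\{\lambda\le k\}\,\lambda\,h_j(\theta^\top u-\hat q)$ in (2) and letting $j\to\infty$ gives

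$$\mathcal I_{w^*}(u\mid\mathcal H)\ge\mathbb E[\lambda\mathbf 1\{\lambda\le k\}].$$

By Lemma B.1, $C\ge W_0\mathbb E[w^\top Pw\,\mathbf 1\{\lambda\le k\}]$. Let $k\to\infty$. □

### B.6 Proof of Corollary 3.6

The first claim is Theorem 3.2(a). For the second we use strict complementarity (Goldman & Tucker, 1956). It states that a solvable linear program in standard form has an optimal primal–dual pair in which, for each variable, either the variable or its dual slack is positive. Split $\alpha$ in (6) into positive and negative parts. We obtain $w_0\in F$ with $W_0(a_\ell^\top w_0)^2<c_\ell$ for every $\ell\notin\mathcal A$.

Since an auxiliary task exists, there is $w_1\in w^*+\mathcal U^\perp$ outside $F$. On non-auxiliary tasks, $a_\ell^\top w_1=a_\ell^\top w_0$. Hence a small $p>0$ satisfies

$$W_0\big[(1-p)(a_\ell^\top w_0)^2+p(a_\ell^\top w_1)^2\big]\le c_\ell\quad\text{for all }\ell.$$

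Let $Q$ be the orthogonal projection onto $w_1^\perp$, and take $x\sim\mathcal N(0,\eta^{-1}I)$. Independently, with probability $p$, an expert reports $Qx$ plus $\mathcal N(0,\eta I)$ noise. Otherwise there is no report. The posterior precision is $\eta I+\eta^{-1}Q$ in the first case and $\eta I$ in the second.

In (12), take $w(Y)=w_1$ in the first case and $w_0$ in the second. For deterministic $\tau$, the choice of $p$ gives $W_0\mathbb E[w(Y)^\top J(\tau)w(Y)]\le c^\top\tau$. Lemma B.1 and Proposition 3.5 then give

$$C^{\rm fix}\le W_0\eta\max(|w_0|^2,|w_1|^2),\qquad\infty>C\ge W_0\,p\,\eta^{-1}\inf_{w\in F}|Qw|^2.$$

The set $QF$ is a polyhedron, hence closed. It omits $0$, because $Qw=0$ and $\theta^\top w=1$ force $w=w_1$. So the infimum is positive. Take $\eta$ small. □

## C PROOFS FOR SECTION 4

### C.1 Preliminaries

We first prove the Cramér–Rao and Stam bounds in the form

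$$\big((1-e)^2\Omega_D+e^2\Omega_H\big)^{-1}\preceq\mathcal I_A(e)\preceq\big((1-e)^2\mathcal I_D^{-1}+e^2\mathcal I_H^{-1}\big)^{-1}.\tag{13}$$

Consider a panel with finite information $\mathcal I$ and mean-error covariance $\Omega$. Apply (9) to a linear function of the mean error. Cauchy–Schwarz gives $(v^\top w)^2\le(w^\top\mathcal Iw)(v^\top\Omega v)$ for all $v,w$. Hence $\Omega\succ0$ and $\mathcal I\succeq\Omega^{-1}$. In particular, $\mathcal I_D$ and $\mathcal I_H$ are invertible.

Now write $w=(1-e)w_1+ew_2$. Add the score of $n^D$ along $(w_1,\dots,w_1)$ to the score of $n^H$ along $(w_2,\dots,w_2)$. The sum satisfies (3) for the assisted errors along $(w,\dots,w)$. Its terms are independent and centered, so

$$w^\top\mathcal I_A(e)w\le w_1^\top\mathcal I_Dw_1+w_2^\top\mathcal I_Hw_2.$$

Minimizing over such decompositions gives the upper bound in (13). The same argument shows that the assisted errors have finite information in every direction. The previous paragraph then gives the lower bound.

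### C.2 Proof of Theorem 4.1

**Equivalence.** Sufficiency follows from (8). For necessity, let $v$ have no zero coordinate. Take coordinate tasks, $\theta_i=\operatorname{sgn}v_i$ and $c_i=v_i^2$. Then $\mathcal U=\mathbb R^d$ and $\sqrt{W_0}\,w^*=v$, so $v^\top(\mathcal I_H-\mathcal I_A(e))v\le0$. Such vectors are dense.

**Part (a).** If $\mathcal I_A(e)\succeq\mathcal I_H$, then (13) gives $(1-e)^2\mathcal I_D^{-1}\preceq(1-e^2)\mathcal I_H^{-1}$. This means $(1-e)^2r_F\le1-e^2$, which is equivalent to $e\ge e_F$.

**Part (b).** Gaussian human errors have $\mathcal I_H=\Omega_H^{-1}$. For $e\ge e_H$, we have $(1-e)^2\Omega_D+e^2\Omega_H\preceq\Omega_H$. Apply the lower bound in (13).

**Part (c).** Let each human error be $\Sigma^{1/2}\nu$. The coordinates of $\nu$ are independent with law $\frac12\mathcal N(0,\eta)+\frac12\mathcal N(0,2-\eta)$, where $0<\eta<1$. This law has variance one. Its Fisher information $\iota_\eta$ is finite, because (2) is convex in the law.

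The test function $\tanh(z/\sqrt\eta)$ gives

$$\iota_\eta\ge\eta^{-1/2}\,\mathbb E[\operatorname{sech}^2\xi]-1,\qquad\xi\sim\mathcal N(0,1).$$

Hence $\iota_\eta\to\infty$ as $\eta\to0$. Since $\mathcal I_H=K\iota_\eta\Sigma^{-1}$ and $\mathcal I_D$ is fixed, we get $r_F\to\infty$ and $e_F\to1$. Part (a) completes the proof. □
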